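# One More Layer is Enough (for `softmax` Dispersion)

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that selects one item from its input must keep a large attention coefficient on that item, however many others are present. Veličković et al. (2025) proved that a global `softmax` head over a finite vocabulary cannot do this: all of its coefficients tend to zero as the input grows. Existing proofs make three estimates, for the activations, the logits and the `softmax` quotient. We show that the first estimate is enough. An attention coefficient, multiplied by the number of items, is *itself an attention average*, so the inequality that controls each layer also finishes the proof. This gives the full theorem, uniformly over inputs and with no loss in the constants.

## 1. Motivation

An attentional head turns $n$ logits $\mathbf e\in\mathbb R^n$ into coefficients

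$$
\alpha_j=\mathtt{softmax}_\theta(\mathbf e)_j=\frac{\exp(e_j/\theta)}{\sum_{l=1}^n\exp(e_l/\theta)},\tag{1}
$$

where $\theta>0$ is the temperature. The head *disperses* if $\max_j\alpha_j\to0$ as $n\to\infty$. Dispersion is an obstacle to size generalisation, since a head that singles out an item on short inputs eventually stops doing so. The main theorem of Veličković et al. (2025, Theorem 2.2) says that it affects every global head of a Transformer over a finite vocabulary. Here we ask how little is needed to prove this.

**Key Theoretical Result.** We prove the theorem for $L$ layers by using one inequality (Lemma 2.1) at $L+1$ successive levels. The first $L$ levels are the layers of the model. The last is the number $n\alpha_j$, which has the same form as the output of a layer. No separate estimate of the logits or of the denominator in (1) is needed.

**Background.** The arguments for dispersion that we know of share one plan:

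1. Bound the activations independently of $n$.
2. Deduce that the logits lie in a fixed interval.
3. Bound the numerator of (1) from above and its denominator from below, then divide.

Hahn (2020) follows this plan for Lipschitz components in proving his Lemma 5. Veličković et al. (2025), who credit their technique to Barbero et al. (2024), treat continuous components by tracking compact sets; the third stage is their Lemma 2.1. Tran et al. (2025, Theorem 3.3) extend that proof to other positive normalisations. The stages also occur separately. Chiang et al. (2023) and Qiao et al. (2026) prove length-independent bounds on activations, while Mudarisov et al. (2025, Lemma 1) carry out the third stage assuming bounded logits.

We keep the first stage, which is due to these earlier works, and replace the other two with an equality. The equality is a finite case of the *harmonic mean identity* of Bayesian statistics (Newton & Raftery, 1994; Raftery et al., 2007), and of the free-energy perturbation formula (Zwanzig, 1954). Our contribution is the observation that it makes dispersion an instance of the first stage. To our knowledge it has not been used in this way. The only result our proof quotes is that a continuous function on a closed Euclidean ball is bounded.

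**Primer on Attentional Heads and Transformers.** We use the model of Veličković et al. (2025), omitting their superscript $(n)$. An input is a sequence $(\mathbf x_1,\dots,\mathbf x_n)$ of tokens from a vocabulary $\mathcal X\subset\mathbb R^m$. A *stack* is a composition $g_L\circ f_L\circ\dots\circ g_1\circ f_1$, in which $f_i$ acts on each position separately and $g_i$ is self-attention with value map $v_i$. Layer $i$ therefore sends $(\mathbf z_1,\dots,\mathbf z_n)$ to the vectors

$$
\mathbf z'_j=\sum_{l=1}^n w_{lj}\,(v_i\circ f_i)(\mathbf z_l),\qquad w_{lj}\ge0,\quad\sum_{l=1}^n w_{lj}=1.\tag{2}
$$

The depth $L$ and the maps $f_i,v_i$ are the same for all $n$. As in the original proof, $f_i$ and $v_i$ are continuous maps between Euclidean spaces.

The weights $w_{lj}$ may depend on the layer and the input in any way, so (2) covers both BERT-style and GPT-style attention. It also covers layers with only one of the two components: take $f_i=\mathrm{id}$, or take $v_i=\mathrm{id}$ and $w_{jj}=1$.

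## 2. Dispersion as One More Layer

Fix the model and the temperature. Call a quantity **bounded** if its Euclidean norm is at most a constant that does not depend on $n$, on the input, or on any position index.

**Lemma 2.1** (Attention preserves boundedness). *Let $F:\mathbb R^a\to\mathbb R^b$ be a fixed continuous map. If the vectors $\mathbf u_l\in\mathbb R^a$ are bounded, and the weights $w_l\ge0$ sum to one, then $\sum_l w_lF(\mathbf u_l)$ is bounded.*

*Proof.* If $\|\mathbf u_l\|\le R$ always holds, then

$$
\Big\|\sum_l w_lF(\mathbf u_l)\Big\|\le\sum_l w_l\|F(\mathbf u_l)\|\le\sup_{\|\mathbf u\|\le R}\|F(\mathbf u)\|<\infty.\qquad\square
$$

The lemma uses nothing specific to `softmax`, and it is the only estimate we need.

**Theorem 2.2** (Dispersion over finite vocabularies; Veličković et al., 2025). *Let $\mathcal X\subset\mathbb R^m$ be finite, let $\phi$ and $\kappa$ be stacks, and let $\theta>0$. On an input from $\mathcal X^n$, let the query $\mathbf q$ be an output vector of $\phi$, let the keys $\mathbf k_1,\dots,\mathbf k_n$ be the outputs of $\kappa$, and put $e_j=\mathbf q^\top\mathbf k_j$. Then there is a constant $C$ such that*

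$$
\mathtt{softmax}_\theta(\mathbf e)_j\le C/n
$$

*for every $n$, every input and every $1\le j\le n$.*

In particular, given $\epsilon>0$, all coefficients are below $\epsilon$ whenever $n>C/\epsilon$.

*Proof.* By (1), $\alpha_j=\alpha_l\exp\big(\mathbf q^\top(\mathbf k_j-\mathbf k_l)/\theta\big)$ for every $l$. Summing over $l$ gives

$$
n\alpha_j=\sum_{l=1}^n\alpha_l\exp\big(\mathbf q^\top(\mathbf k_j-\mathbf k_l)/\theta\big).\tag{3}
$$

The tokens are bounded, as $\mathcal X$ is finite. By Lemma 2.1, applied to (2) at each layer in turn, the query and keys are bounded. By Lemma 2.1, applied to (3) with $w_l=\alpha_l$ and $\mathbf u_l=(\mathbf q,\mathbf k_j,\mathbf k_l)$, so is $n\alpha_j$. $\square$

This completes the argument, and nothing below is needed for it.

**Comparison with Earlier Proofs.** The original proof is already short, so the gain lies mainly in the number of distinct arguments.

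| Step | Veličković et al. (2025) | Here |
|---|---|---|
| Vocabulary | Its convex hull is compact | It is bounded |
| Layers | One compactness argument for feedforward maps and another for attention | Lemma 2.1 |
| Logits | A further compactness argument gives $m\le e_j\le M$ | No separate step |
| Coefficients | A dedicated lemma estimates numerator and denominator | Equality (3) and Lemma 2.1 again |

The compact sets in the second row also need some care. Attention outputs are guaranteed to stay in a set containing the values when that set is convex, and a feedforward map can destroy convexity. One must therefore enlarge the set at every layer. The norm bounds used by Hahn (2020) and Qiao et al. (2026) avoid this, but substituting them into the original proof still leaves the last two rows. Those are the arguments that (3) removes.

**The Value of $C$.** Nothing is lost quantitatively. Let $\delta=\max_l e_l-\min_l e_l$. Equation (3) writes $n\alpha_j$ as an average of numbers between $\exp(-\delta/\theta)$ and $\exp(\delta/\theta)$, so

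$$
\frac1n\exp(-\delta/\theta)\le\alpha_j\le\frac1n\exp(\delta/\theta).
$$

These are both inequalities of Veličković et al. (2025, Lemma 2.1), with the same constants.

**Other Architectures.** The proof adapts directly to several variants.

- The set $\mathcal X$ need only be bounded, which allows bounded positional embeddings.
- Residual connections and multiple heads are allowed, because a sum or concatenation of a fixed number of bounded quantities is bounded.
- If the head under study is masked and sees $t$ positions, summing over those positions in (3) gives $\alpha_j\le C/t$.
- If $\alpha_j$ is proportional to $\rho(\mathbf q,\mathbf k_j)$ for a continuous $\rho>0$, replace the exponential in (3) by $\rho(\mathbf q,\mathbf k_j)/\rho(\mathbf q,\mathbf k_l)$. With the first item, this recovers Tran et al. (2025, Theorem 3.3).

## 3. Conclusions

Attention layers keep bounded quantities bounded, and $n\alpha_j$ is the output of one more such layer. These two facts prove the dispersion theorem.

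The proof also identifies which property of the feedforward maps matters. Continuity was used only to know that they are bounded on every ball, a property preserved by composition. Veličković et al. (2025) mention discontinuous feedforward layers as a way to leave the assumptions of their theory. Thresholds and rounding do leave those assumptions, but they are bounded on balls, so the coefficients still disperse. Appendix A shows that any map lacking this property can be used to prevent dispersion.

## References

Barbero, F., Banino, A., Kapturowski, S., Kumaran, D., Araújo, J. G. M., Vitvitskyi, A., Pascanu, R., and Veličković, P. Transformers need glasses! Information over-squashing in language tasks. *NeurIPS*, 2024.

Chiang, D. and Cholak, P. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.

Chiang, D., Cholak, P., and Pillay, A. Tighter bounds on the expressivity of transformer encoders. *ICML*, 2023. arXiv:2301.10743.

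Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020. arXiv:1906.06755.

Mudarisov, T., Burtsev, M., Petrova, T., and State, R. Limitations of normalization in attention mechanism. *NeurIPS*, 2025. arXiv:2508.17821.

Newton, M. A. and Raftery, A. E. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society B*, 56, 1994.

Qiao, Y., Yu, L., Qiu, R., and Gao, X.-S. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.

Raftery, A. E., Newton, M. A., Satagopan, J. M., and Krivitsky, P. N. Estimating the integrated likelihood via posterior simulation using the harmonic mean identity. *Bayesian Statistics 8*, 2007.

Tran, N. T., Xue, F., Zhang, S., Lyu, J., Zheng, Y., Qi, Y., and Xin, J. SEMA: a scalable and efficient Mamba like attention via token localization and averaging. arXiv:2506.08297, 2025.

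Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. Softmax is not enough (for sharp size generalisation). *ICML*, 2025. arXiv:2410.01104.

Zwanzig, R. W. High-temperature equation of state by a perturbation method. I. Nonpolar gases. *Journal of Chemical Physics*, 22, 1954.

## A. Boundedness on Balls Cannot be Dropped

Since the vocabulary is finite, one might hope for a still simpler proof that uses no property of the feedforward maps. The next result rules this out. It uses the standard device of computing $1/n$ by uniform attention (see, e.g., Chiang & Cholak, 2022).

**Proposition A.1** (One locally unbounded map can prevent dispersion). *Let $\theta>0$, and let $F:\mathbb R^a\to\mathbb R^b$ be unbounded on some ball. There is a model over $\mathcal X=\{0,1\}$, with $F$ as one feedforward map and all other maps continuous, such that $\alpha_1\ge1/(1+\theta)$ on the input $(1,0,\dots,0)$ of every length.*

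*Proof.* By following $F$ with a coordinate projection, we may assume $b=1$. By the Bolzano–Weierstrass theorem, there is a convergent sequence $\mathbf u_t\to\mathbf u$ with $|F(\mathbf u_t)|\to\infty$. The values of $F$ on each tail of this sequence are unbounded. We can therefore choose $\mathbf a_n,\mathbf b_n\in\{\mathbf u_t:t\ge n\}$ with

$$
F(\mathbf a_n)-F(\mathbf b_n)\ge n.
$$

Both $\mathbf a_n$ and $\mathbf b_n$ tend to $\mathbf u$.

In the first layer of $\kappa$, take $f_1=v_1=\mathrm{id}$, and use $\mathtt{softmax}_\theta$ attention with the dot-product logits $x_jx_l\,\theta\log\sqrt2$. On the given input, this layer outputs

$$
s_n=\frac{\sqrt2}{\sqrt2+n-1}
$$

at the first position, and $1/n$ at every other position. For $n\ge2$ the number $s_n$ is irrational. Hence the points $s_n$ and $1/n$, for $n\ge2$, are all distinct, and they accumulate only at $0$.

Define $h:\mathbb R\to\mathbb R^a$ at these points by $h(s_n)=\mathbf a_n$ and $h(1/n)=\mathbf b_n$. Extend it linearly between neighbouring points, by a constant to the right of the largest point, and by $\mathbf u$ on $(-\infty,0]$. Since $\mathbf a_n,\mathbf b_n\to\mathbf u$, the map $h$ is continuous.

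Complete $\kappa$ with the feedforward layers $h$ and $F$, and let $\phi$ output the constant query $1$. For $n\ge2$, the first logit is $F(\mathbf a_n)$ and all others are $F(\mathbf b_n)$. Using $y\exp(-y)\le1$ with $y=n/\theta$, we obtain

$$
\alpha_1\ge\frac1{1+(n-1)\exp(-n/\theta)}\ge\frac1{1+\theta}.
$$

For $n=1$ we have $\alpha_1=1$. $\square$
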